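# Trade-off Between Observable Concentration and Parameter Sensitivity in Echo Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wu, Li and Yung factor the gradient variance of a parameterized quantum circuit into the second moment $\sigma^2$ of the cost and a sensitivity factor $1-r$, where $r$ is the correlation between two parameter-shifted evaluations. We ask whether both factors can be of order one across a layer of $n$ Haar-random single-qubit gates. The answer depends on the number $t$ of times that the layer or its inverse is applied. For every fixed $t$ they cannot: $\sigma^2(1-r)$ is polynomially small in $n$, whatever the input, the other gates and the bounded observable. Each repetition nevertheless helps. We construct echo circuits with $\sigma^2\ge e^{-\Lambda}/3$ and $1-r$ of order $\min\{1,t^2(\Lambda/n)^{1/t}\}$. This is optimal up to an absolute constant for circuits with Ising interactions and, when $\Lambda\ge\log n$, for permutation-symmetric circuits. In both classes, the two factors become simultaneously of order one at $t=(\frac12+o(1))\log n/\log\log n$.

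## Introduction

Randomly initialized quantum circuits often have very small gradients [1]. This is closely tied to concentration of the cost [2], but a fluctuating cost can still be insensitive to many parameters [3,4]. Li *et al.* [3] separate the two effects. A gradient can be small through observable concentration (OC), or because the two parameter-shifted costs have Pearson correlation $r$ close to one. They exhibit the second effect both for independent layers and for echo circuits, in which a block is followed by its inverse.

Their decomposition suggests a design goal: keep both factors large. We ask how far this is possible. *If a circuit avoids OC, how sensitive can it be to the parameters of a locally scrambling layer?*

For a layer used once, the answer follows from the exponential suppression of high-weight Pauli operators [5,6]. That argument needs independence, and Ref. [6] explicitly leaves correlated angles outside its analysis. Parameter sharing is known to enlarge gradients in particular models [7,8], but we know of no earlier bound on the trade-off for a reused layer. Limits on quantum algorithms with few rounds of parallel queries [9,10] concern Boolean inputs, for which one round that queries every input already computes parity. Influence and gradient bounds for polynomials [11,12] depend on the total degree, which here is $nt$.

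We prove three results for a layer used $t$ times. Theorem 2 constructs circuits without OC whose sensitivity is of order $n^{-1/t}$ for fixed $t$. Theorem 3 shows that the construction is optimal in two classes of circuits, uniformly in $t$. Theorem 6 shows that, for fixed $t$, some polynomial loss is unavoidable in every circuit. The exponent in this last result does not match the construction.

## Background

Consider a cost $C$ and a uniformly random angle $\theta$ that appears in a single Pauli rotation. Let $C_\pm$ be the costs at $\theta\pm\pi/2$. The decomposition of Ref. [3] reads
$$
\operatorname{Var}\partial_\theta C=\tfrac12\,\sigma^2(1-r),\qquad \sigma^2=\mathbf E\,C^2,\qquad r=\mathbf E[C_+C_-]/\sigma^2 .
$$
For a centered cost, OC means that $\sigma^2$ is exponentially small in $n$. The losses of sensitivity studied below are polynomial. They set the size of the gradient in the regime where OC has been avoided.

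## Setup

Let $v_1,\dots,v_n$ be independent Haar-random elements of $SU(2)$, and let $V=v_1\otimes\dots\otimes v_n$.

**Definition 1 ($t$-pass circuit).** A $t$-pass circuit acts on these $n$ qubits and any number of ancillas. Its state and cost are
$$
|\psi(v)\rangle=W_tV_t\cdots W_1V_1|\psi_0\rangle,\qquad C(v)=\langle\psi(v)|O|\psi(v)\rangle .
$$
Each $V_\nu$ is $V$ or $V^\dagger$, the $W_\nu$ are arbitrary unitaries, and $O$ is Hermitian with operator norm at most one. The data $\psi_0,W_\nu,O$ may be random, independently of $v$.

The $W_\nu$ can contain other trainable layers and dilations of noise channels. The basic echo $V^\dagger WV$ has $t=2$.

Let $\tau_a\in\{X,Y,Z\}$. The $3n$ parameters of the layer are the angles in $v_j\mapsto e^{-i\theta\tau_a/2}v_j$, with derivatives $\partial_{ja}$. From now on, $r$ denotes the Pearson coefficient averaged over these parameters, and $\mathcal V$ the averaged gradient variance. We assume $\sigma>0$.

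Write $\|\cdot\|$ for the $L^2$ norm over all randomness, and $\mathbf E_j$ for the average over $v_j$. The influence of gate $j$ and the normalized mean influence are
$$
I_j(C)=\|C-\mathbf E_jC\|^2,\qquad s=\frac1{n\sigma^2}\sum_jI_j(C)\in[0,1].
$$
For $t>1$ the two-term shift rule no longer gives the derivative. In its place we have (see Methods)
$$
1-r\le2s,\qquad \tfrac23\,\sigma^2s\le\mathcal V\le\tfrac{t(t+1)}3\,\sigma^2s. \tag{1}
$$
We prove upper bounds for $s$ and lower bounds for $1-r$, so each bound transfers to the other two quantities.

## Sensitivity in Independent Layers

The case $t=1$ serves as a baseline. It adapts the Pauli-weight estimate of Refs. [5,6] to circuits with ancillas.

**Theorem 1 (One pass).** *Every one-pass circuit satisfies*
$$
1-r=\tfrac43s,\qquad s\le\frac{\log(1/\sigma^2)}{n\log(3/2)} .
$$

Thus $1-r=\Omega(1)$ forces OC, and $\sigma^2\ge1/\mathrm{poly}(n)$ forces $1-r=O(\log n/n)$. Two features of the layer matter.

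**Example 1.** Apply independent uniform $Z$ rotations to a GHZ state and measure $X^{\otimes n}$. Then $\sigma^2=1/2$ and $1-r=2$. The trade-off therefore needs gates that scramble each qubit.

**Example 2.** Apply $v_1,\dots,v_n$ one after another to a single qubit and measure $Z$. Then $\sigma^2=1/3$ and $1-r=4/3$. The trade-off therefore needs gates that act in parallel.

## Sensitivity in Correlated Layers

**Definition 2.** A $t$-pass circuit is an *Ising circuit* if the passes alternate as $V,V^\dagger,V,\dots$, the $n$ qubits start in $|0\rangle^{\otimes n}$, and $W_1,\dots,W_{t-1}$ and $W_t^\dagger OW_t$ commute with $Z_1,\dots,Z_n$. It is *symmetric* if $C$ is invariant under permutations of $v_1,\dots,v_n$ for each value of the other randomness.

The first class allows diagonal interactions of any range and order, with no spatial symmetry. The second allows arbitrary collective interactions.

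**Theorem 2 (Echo construction).** *There is an absolute constant $c>0$ such that, for all $n,t\ge1$ and $\Lambda>0$, some symmetric $t$-pass Ising circuit has*
$$
\mathbf E\,C=0,\qquad\sigma^2\ge\tfrac13e^{-\Lambda},\qquad 1-r\ge c\min\{1,\,t^2(\Lambda/n)^{1/t}\}.
$$
*It uses one ancilla, $O(nt)$ one- and two-qubit gates, a product input and a single-qubit Pauli observable. Its ensemble is locally scrambling in the sense of Ref. [3].*

Each qubit multiplies the coherence of the ancilla by a degree-$t$ polynomial. For fixed $t$, the phase of this polynomial can vary by $\epsilon$ while its modulus falls by only $O(\epsilon^{2t})$. The coherence survives if $n\epsilon^{2t}=O(1)$, and the sensitivity is of order $\epsilon^2$.

Accumulating signal-processed phases in parallel is also the mechanism of the amplitude estimation algorithm of Oshio, Wada and Yamamoto [13]. Our Chebyshev polynomial is in the spirit of fixed-point search [14]. The next theorem shows that, in either class, no other mechanism does better.

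**Theorem 3 (Optimal trade-off).** *There is an absolute constant $K$ such that every $t$-pass circuit satisfies*
$$
s\le Kt^2\Big(\frac{\log(1/\sigma^2)}n\Big)^{1/t}\ \ \text{if it is Ising},\qquad
s\le Kt^2\Big(\frac{\log((n+1)/\sigma^2)}n\Big)^{1/t}\ \ \text{if it is symmetric}.
$$

For $t=\gamma\log n/\log\log n$ and $1\le\Lambda=O(\log n)$, the quantity $t^2(\Lambda/n)^{1/t}$ equals $(\log n)^{2-1/\gamma+o(1)}$. It is also increasing in $t$. Theorems 2 and 3 therefore give a threshold.

**Corollary 4 (Number of passes).** *Fix $\varepsilon>0$. If $t\ge(\frac12+\varepsilon)\log n/\log\log n$, both classes contain circuits with $\sigma^2$, $1-r$ and $\mathcal V$ all $\Omega(1)$. If $t\le(\frac12-\varepsilon)\log n/\log\log n$, every family in either class with $\sigma^2\ge1/\mathrm{poly}(n)$ has $r\to1$.*

The construction also bears on classical simulation. For independent locally scrambling layers, Pauli propagation truncated at weight $k$ has mean squared error at most $(2/3)^{k+1}$ [6, Theorem 1]. One echo removes this guarantee.

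**Corollary 5 (Failure of weight truncation).** *For the circuit of Theorem 2 with $t=2$ and $\Lambda=1$, Pauli propagation truncated at weight $k=o(\sqrt n)$ has mean squared error at least $(1-o(1))\sigma^2=\Omega(1)$.*

This is a limit on the truncation method. The example itself is easy to evaluate by a product formula.

We finally drop all structural assumptions.

**Theorem 6 (Arbitrary circuits).** *For every $t$ there is a constant $K_t$ such that every $t$-pass circuit satisfies*
$$
\sigma^2(1-r)\le K_t\,n^{-c_t},\qquad\mathcal V\le K_t\,n^{-c_t},\qquad c_t=\frac1{12^{t-1}\,t!}.
$$

Boundedness and polynomial degree cannot prove this, since the cost in Example 2 is bounded and has the lowest possible degree in each gate. The proof uses the parallel structure. The gradient is controlled by two-point functions of the state before each pass. These involve fewer passes, so by induction they are insensitive to most gates. It follows that, after suitable conditioning, the logarithmic derivative of the cost in each gate is nearly a polynomial. On $SU(2)$, a polynomial with this property is nearly constant.

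## Conclusion and Discussion

The two factors identified in Ref. [3] constrain each other. No circuit that uses a Haar-random single-qubit layer a bounded number of times keeps both of order one across the layer. Correlated layers relax the constraint. A single echo raises the attainable squared gradient norm of the layer from $O(1)$ to $\Omega(\sqrt n)$, and $O(\log n/\log\log n)$ passes raise it to $\Omega(n)$. This is consistent with the echo example of Ref. [3], which probes the gate between the two correlated blocks. We probe the parameters inside them.

For unrestricted circuits with $t\ge2$, our bounds do not match. The best possible exponent in Theorem 6 lies between $c_t$ and $1/t$. That theorem also bounds only the product $\sigma^2(1-r)$. We conjecture that $s=O_t\big((\log((n+1)/\sigma^2)/n)^{1/t}\big)$ for all circuits.

## Methods

### Preliminaries and proof of Eq. (1)

Let $\mathcal F_t$ be the complex span of the matrix elements of the spin-$\ell$ representations $\pi_\ell$ of $SU(2)$, for $\ell=0,1,\dots,t$. Its dimension $d_t=\sum_{\ell\le t}(2\ell+1)^2$ satisfies $d_t\le10^t$ and $d_{2t}\le35^t$. The space is closed under conjugation, and $\mathcal F_t\mathcal F_{t'}\subseteq\mathcal F_{t+t'}$. Its elements extend uniquely to holomorphic functions on $SL_2(\mathbb C)$, given by polynomials of degree at most $2t$ in the matrix entries.

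For a function $p$ of one gate, let $p_\ell$ be its spin-$\ell$ part and let $I(p)=\|p-\mathbf Ep\|^2$. On spin $\ell$ we have $-\sum_a\partial_a^2=\ell(\ell+1)$. Also $[\partial_a,\partial_b]=\pm\partial_c$ for distinct $a,b,c$.

Conjugation by $v_j$ rotates the Paulis by the spin-one matrix $\mathsf R(v_j)$. Hence a $t$-pass cost lies in $\mathcal F_t^{\otimes n}$, and
$$
2I_j\le\sum_a\|\partial_{ja}C\|^2\le t(t+1)I_j .
$$
Derivatives have mean zero, so this gives the bounds on $\mathcal V$. For a shift of gate $j$, Haar invariance shows that one minus the Pearson coefficient equals $\|C_+-C_-\|^2/2\sigma^2\le2I_j/\sigma^2$. This proves Eq. (1).

We also use the orthogonal decomposition $C=\sum_{S\subseteq[n]}C_S$, where
$$
C_S=\prod_{j\in S}(1-\mathbf E_j)\prod_{j\notin S}\mathbf E_j\,C .
$$
Under the weights $\|C_S\|^2/\sigma^2$, the mean of $|S|$ is $ns$.

### Proof of Theorem 1

Fix the other randomness and absorb $W_1$ into $O$. Take $V_1=V$, since the other case only transposes $\mathsf R$. Expand $O=\sum_PP\otimes O_P$ over $n$-qubit Paulis. Then $\sum_PO_P^2=2^{-n}\operatorname{Tr}_{[n]}O^2\preceq1$.

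The entries of $\mathsf R$ are centered and orthogonal, with second moment $1/3$. Therefore
$$
\|C_S\|^2=3^{-|S|}\sum_{P,Q:\ \mathrm{supp}=S}|\operatorname{Tr}(QX_P)|^2,
$$
where $X_P$ is the partial trace of $O_P|\psi_0\rangle\langle\psi_0|$ onto $S$. The sum over $Q$ is at most $2^{|S|}\|X_P\|_F^2$, and $\|X_P\|_F\le\|X_P\|_1\le\|O_P\psi_0\|$. Thus
$$
\sum_S(3/2)^{|S|}\|C_S\|^2\le1. \tag{2}
$$
Average over the other randomness. Jensen's inequality then gives $(3/2)^{ns}\le1/\sigma^2$.

On spin one, the three rotations by $\pi$ about the coordinate axes average to $-1/3$. Hence $r=(1-s)-s/3$. ∎

### Proof of Theorem 2 and Corollary 5

*The polynomial.* Let $T_t$ be the Chebyshev polynomial, and put
$$
\beta=\max\Big\{1,\frac1{2t}\log\frac{5n}\Lambda\Big\},\qquad\delta=\frac1{\cosh t\beta},\qquad\theta_k=\frac{(2k-1)\pi}{2t},
$$
$$
z_k=\cos(\theta_k-i\beta),\qquad p(x)=2^{t-1}\delta\prod_{k=1}^t(x-z_k).
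$$
The $z_k$ and their conjugates are the $2t$ roots of $T_t^2+\sinh^2t\beta$. So on $[-1,1]$,
$$
|p|^2=1-\delta^2(1-T_t^2)\ge\tanh^2t\beta\ge\exp(-5e^{-2t\beta})\ge e^{-\Lambda/n}. \tag{3}
$$
Let $\Phi$ be a continuous argument of $p$. Then
$$
\Phi'(x)=\sum_k\frac{\sin\theta_k\,\sinh\beta}{|x-z_k|^2}.
$$
We have $\sinh\beta-1\le|x-z_k|\le\cosh\beta+1$ and $\sum_k\sin\theta_k=1/\sin(\pi/2t)$. Since $\beta\ge1$, the derivative $\Phi'$ lies between absolute positive multiples of $\lambda=te^{-\beta}$.

*The circuit.* We use quantum signal processing in the following form [15, Theorem 3]. Let $P$ be an even complex polynomial of degree at most $2t$, and $Q$ an odd one of degree at most $2t-1$, with $|P|^2+(1-y^2)|Q|^2=1$ on $[-1,1]$. Then there are phases $\phi_\nu$ such that
$$
P(y)=\langle0|e^{i\phi_0Z}\prod_{\nu=1}^{2t}\big(w\,e^{i\phi_\nu Z}\big)|0\rangle,\qquad w=e^{iX\arccos y}.
$$
By Eq. (3), this applies to $P(y)=p(2y^2-1)$ and $Q=\delta U_{2t-1}$, where $U_{2t-1}$ is the Chebyshev polynomial of the second kind.

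Write $v=e^{i\alpha Z}we^{i\alpha'Z}$ with $y=|v_{00}|$. The variable $x=\langle0|v^\dagger Zv|0\rangle=2y^2-1$ is uniform on $[-1,1]$. Let $u_\nu=v$ for odd $\nu$ and $u_\nu=v^\dagger$ for even $\nu$. The Euler phases of consecutive $u_\nu$ cancel across any diagonal gate, and $w^\dagger=ZwZ$. Hence there are fixed diagonal unitaries $D_\nu$ with
$$
p(x)=\langle0|u_{2t}D_{2t-1}u_{2t-1}\cdots D_1u_1|0\rangle .
$$
Start from $|+\rangle|0\rangle^{\otimes n}$, alternate $V$ and $V^\dagger$, and take
$$
W_\nu=|0\rangle\langle0|\otimes D_\nu^{\otimes n}+|1\rangle\langle1|\otimes(D_{2t-\nu}^\dagger)^{\otimes n}\qquad(\nu<t).
$$
After the last pass, apply $D_t^{\otimes n}$ on the $|0\rangle$ branch only. Because $u_{2t+1-\nu}^\dagger=u_\nu$, the two branches have overlap $F=\prod_jp(x_j)$. The ancilla therefore has Bloch vector $(\operatorname{Re}F,-\operatorname{Im}F,0)$.

Finish with fresh Haar-random gates on all $n+1$ qubits, and measure $Z$ on the ancilla. This last layer makes the ensemble locally scrambling. Averaging over it gives
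$$
\mathbf E\,C(v)=0,\qquad\mathbf E[C(v)C(v')]=\tfrac13\operatorname{Re}F(v)\overline{F(v')}. \tag{4}
$$
The circuit is Ising and symmetric, and $\sigma^2=\frac13\|p\|^{2n}\ge\frac13e^{-\Lambda}$.

*The sensitivity.* For shifts about $X$ or $Y$, the two shifted gates have opposite values of $x$. The modulus $|p|$ is even. With $\Psi(x)=\Phi(x)-\Phi(-x)$, Eqs. (3) and (4) give
$$
1-r=\frac{\|p(x)-p(-x)\|^2}{3\|p\|^2}\ge\frac43\tanh^2(1)\int_0^1\sin^2\frac{\Psi(x)}2\,dx .
$$
Here $\Psi(0)=0$ and $\Psi'=\Theta(\lambda)$. Changing variables to $\Psi$ shows that the integral is $\Omega(\min\{1,\lambda^2\})$. Since $\lambda^2=t^2\min\{e^{-2},(\Lambda/5n)^{1/t}\}$, Theorem 2 follows.

For Corollary 5, Eq. (4) gives $\|C_S\|^2=\sigma^2s^{|S|}(1-s)^{n-|S|}$. Thus $|S|$ is binomial with mean $ns=\Omega(\sqrt n)$. A Pauli path of weight at most $k$ in both passes depends on at most $2k$ of the gates $v_j$. The truncated estimate is therefore orthogonal to every $C_S$ with $|S|>2k$, and these terms carry a fraction $1-o(1)$ of $\sigma^2$. ∎

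### Proof of Theorem 3

Define the convex function $\varphi(y)=\big(y/(10^4t^2)\big)^t$. The proof rests on two inequalities for a single gate.

**Lemma 1.**

*(a) Let $\xi$ be a real vector-valued polynomial of degree at most $t$, with $\mathbf E|\xi|^2=1$ for the uniform measure on $[-1,1]$. Then $\max_{[-1,1]}|\xi|^2\ge1+\varphi(I(\xi))$.*

*(b) Let $p,q\in\mathcal F_t$, with $\|p\|=1$ and $|q|\le1$ on $SU(2)$. Then $|\langle p,q\rangle|\le1-\varphi(I(p))$.*

*Proof of (a).* Suppose $\max|\xi|^2\le1+\delta$ with $\delta>0$. It suffices to show $I(\xi)\le144t^2\delta^{1/t}$. Since $I(\xi)\le1$, we may assume $R=\delta^{-1/2t}/6\ge2$.

The polynomial $w=1+\delta-|\xi|^2$ is nonnegative on $[-1,1]$ and has mean $\delta$. The Legendre polynomial of degree $\ell$ is bounded by $1$ on $[-1,1]$ and by $(2R)^\ell$ on $[-R,R]$. Expanding $w$ in these polynomials gives
$$
|w|\le\delta(2t+1)^2(2R)^{2t}\le1\quad\text{on }[-R,R].
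$$
Hence $|\xi|^2\le3$ there. Apply Bernstein's inequality on $[-R,R]$ to each linear functional of $\xi$. On $[-1,1]$ this gives $|\xi'|\le\sqrt3\,t/\sqrt{R^2-1}\le2t/R$. So $I(\xi)\le4t^2/R^2$, as required.

*Proof of (b).* Adjust the phase of $q$, and suppose $\langle p,q\rangle\ge1-\delta$ with $0<\delta\le1$. We must show $I(p)\le10^4t^2\delta^{1/t}$. We may assume that $R$, defined by $R^4=\delta^{-1/t}/1200$, is at least one.

We have $\|p-q\|^2\le2\delta$. The function $w=1-q\bar q\in\mathcal F_{2t}$ is nonnegative, with mean at most $2\delta$. Its holomorphic extension is
$$
w(g)=\sum_{\ell\le2t}(2\ell+1)\,\mathbf E_u\big[w(u)\operatorname{Tr}\pi_\ell(gu^{-1})\big],
$$
so $|w(g)|\le2\delta\,35^t\|g\|_{\rm op}^{4t}$. This is less than one when $\|g\|_{\rm op}\le2R$. Therefore $q$ has no zeros in that region.

In particular, $q$ has a smooth logarithm on the simply connected group $SU(2)$. The function $\log q(-v)-\log q(v)$ is constant and odd, hence zero. So $\log q$ contains only integer spins.

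Let $N=u|0\rangle\langle1|u^\dagger$ with $u\in SU(2)$, and let $\partial_N$ be the complex combination of the $\partial_a$ that generates $v\mapsto e^{zN}v=(1+zN)v$. The polynomial $z\mapsto q((1+zN)v)$ has degree at most $2t$, and its roots $\zeta_k$ all satisfy $|\zeta_k|>R$. Consequently
$$
|\partial_N^2\log q(v)|=\Big|\sum_k\zeta_k^{-2}\Big|\le2t/R^2 .
$$

On spin $\ell\ge1$, $\partial_N$ acts as a rotated raising operator $J_+$. The matrix $J_+^2$ has $2\ell-1$ nonzero entries, each at least $2$. By Schur's lemma, the average of $(\partial_N^2)^\dagger\partial_N^2$ over $u$ is the scalar $\|J_+^2\|_F^2/(2\ell+1)\ge4/3$. It follows that $I(\log q)\le3t^2/R^4$.

The exponential is 1-Lipschitz on the left half-plane, so $I(q)\le I(\log q)\le3600t^2\delta^{1/t}$. Finally, $I(p)\le2I(q)+4\delta\le10^4t^2\delta^{1/t}$. ∎

*Ising circuits.* The cost is invariant under $v_j\mapsto e^{i\alpha Z}v_je^{i\alpha'Z}$, because these phases cancel between consecutive passes and have no effect at the two ends. The elements of $\mathcal F_t$ with this invariance are the polynomials of degree at most $t$ in $x=\langle0|v^\dagger Zv|0\rangle$.

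Assume $s>0$. On the real polynomials of degree at most $t$, let $\Pi=1-\mathbf E$ and
$$
L=1+\varphi(s)+\varphi'(s)(\Pi-s).
$$
For a probability measure $\mu$ on $[-1,1]$, define $H_\mu$ by $\langle q,H_\mu q\rangle=\int q^2d\mu$.

Each real density matrix $\varrho$ on this space corresponds to a normalized vector polynomial $\xi$, with $\operatorname{Tr}\varrho H_\mu=\int|\xi|^2d\mu$ and $\operatorname{Tr}\varrho\Pi=I(\xi)$. Lemma 1(a) and convexity of $\varphi$ give $\max_\mu\operatorname{Tr}\varrho(H_\mu-L)\ge0$. By the minimax theorem, a single $\mu$ satisfies $H_\mu\succeq L$. Also $L\succeq1-t\varphi(s)\ge1/2$. Since $|C|\le1$, Jensen's inequality yields
$$
1\ge\langle C,H_\mu^{\otimes n}C\rangle\ge\langle C,L^{\otimes n}C\rangle\ge\sigma^2\exp\big(n\,\mathbf E\log(1+Y)\big).
$$
Here $Y=\varphi(s)+\varphi'(s)(b-s)$, and $b$ is a Bernoulli variable of mean $s$.

We have $\mathbf EY=\varphi(s)$ and $\mathbf EY^2\le(1+t^2/s)\varphi(s)^2\le\varphi(s)/2$. For $Y\ge-1/2$ we have $\log(1+Y)\ge Y-Y^2$. Therefore $n\varphi(s)\le2\log(1/\sigma^2)$, which is the first bound.

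*Symmetric circuits.* Applying Lemma 1(b) to one variable at a time gives, for every unit vector $p\in\mathcal F_t$,
$$
|\langle p^{\otimes n},C\rangle|\le e^{-n\varphi(I(p))}. \tag{5}
$$
Regard $C/\sigma$ as a state $\varrho$ on the symmetric subspace of $\mathcal F_t^{\otimes n}$, mixed over the other randomness. This subspace has dimension $D\le(n+1)^{d_t}$.

We use the standard coherent-state measurement on the symmetric subspace [16]. With $dp$ the uniform measure on unit vectors, $d\omega=D\langle p^{\otimes n}|\varrho|p^{\otimes n}\rangle\,dp$ is a probability measure, and
$$
\int|p\rangle\langle p|\,d\omega=\frac{n\varrho_1+1}{n+d_t},
$$
where $\varrho_1$ is the one-site marginal. Hence $\int I(p)\,d\omega=(ns+d_t-1)/(n+d_t)\ge s/2$.

By Eq. (5), $\int e^{2n\varphi(I(p))}d\omega\le D/\sigma^2$. Jensen's inequality gives
$$
2n\,\varphi(s/2)\le\log(D/\sigma^2)\le10^t\log\big((n+1)/\sigma^2\big).
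$$
Taking $t$-th roots gives the second bound with an absolute constant. ∎

### Proof of Theorem 6

In this subsection, $\lesssim$ and $\asymp$ hide constants that depend only on $t$.

**Lemma 2.** *For $p,h,h_1,h_2,h_3\in\mathcal F_t$, we have $\|hp\|\asymp\|h\|\,\|p\|$ and*
$$
I(p)\lesssim\|p\|^{2-1/t}\Big(\sum_a\|\partial_ap-h_ap\|^2\Big)^{1/2t}.
$$

*Proof.* Nonzero analytic functions on a connected manifold have a nonzero product. Compactness therefore gives the first claim, and the same claim for $\mathcal F_t\otimes\mathcal F_t$.

For $R\ge1$, put $\|p\|_R^2=\sum_\ell R^{2\ell}\|p_\ell\|^2$ and $g_R=\operatorname{diag}(R^{1/2},R^{-1/2})$. By Schur orthogonality, the function $(u,u')\mapsto p(ug_Ru')$ has squared norm
$$
\sum_\ell\|p_\ell\|^2\,\frac{\|\pi_\ell(g_R)\|_F^2}{2\ell+1}\asymp\|p\|_R^2 .
$$
Hence $\|hp\|_R\asymp\|h\|_R\|p\|_R$ uniformly in $R$. This is an analogue of Gelfond's inequality for products of polynomials.

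Normalize $\|p\|=1$. We may assume $\sum_a\|\partial_ap-h_ap\|^2\le\eta^2$ with $0<\eta\le1$. Take $R=\eta^{-1/2t}$. Then
$$
\|h_a\|_R\|p\|_R\lesssim\|\partial_ap\|_R+R^{2t}\eta\lesssim\|p\|_R .
$$
So $h_a$ is within $O(1/R)$ of a bounded constant $\gamma_a$, and $\|(\partial_a-\gamma_a)p\|\lesssim1/R$.

The operators $\partial_a-\gamma_a$ are bounded on $\mathcal F_t$, and $\pm\partial_c=[\partial_a-\gamma_a,\partial_b-\gamma_b]$. Thus $\|\partial_cp\|\lesssim1/R$ for each $c$, and $I(p)\lesssim R^{-2}=\eta^{1/t}$. ∎

The next lemma is the conditioning argument of Raghavendra and Tan [17], in the quantum form of Brandão and Harrow [18].

**Lemma 3.** *Let $\rho$ be a state on $\mathcal F_t^{\otimes m}$, with $m\ge4$ even. There is a random set $S$ with $|S|<m/2$, uniform given its size, and a random product basis on $S$, such that the state $\rho^o$ conditioned on the measurement outcome $o$ satisfies*
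$$
\mathbf E\sum_{j\ne k;\ j,k\notin S}\|\rho^o_{jk}-\rho^o_j\otimes\rho^o_k\|_F\lesssim m^{3/2}.
$$

*Proof.* Fix finitely many orthonormal bases of $\mathcal F_t$ whose projectors span all operators. Order the sites randomly, and measure each in an independently chosen random basis from this list. Let $X_l$ record the basis and outcome at the $l$-th site. The chain rule for mutual information gives
$$
\sum_{l<m/2}\mathrm{MI}(X_{l+1};X_m\mid X_1,\dots,X_l)\lesssim1 .
$$
Choose $l\in\{0,\dots,m/2-1\}$ uniformly, and let $S$ consist of the first $l$ sites. A random pair outside $S$ then has expected conditional mutual information $O(1/m)$. By Pinsker's inequality, its outcome distribution is at expected distance $O(m^{-1/2})$ from the product of its marginals. The two-site measurement is a fixed injective linear map, so the same bound holds for the states. ∎

Let $\iota_t$ be the supremum of $\frac1n\sum_jI_j(C)$ over circuits with at most $t$ passes. By Eq. (1), it suffices to prove $\iota_t\lesssim n^{-c_t}$. By averaging, we may take $\psi_0,W_\nu,O$ to be fixed.

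Equation (2) gives $\iota_1\le1/n$. We will show that, for $t\ge2$ and even $m$ with $4\le m\le n$,
$$
\iota_t\lesssim\big(m^{-1/4}+\sqrt{m\,\iota_{t-1}}\big)^{1/2t}. \tag{6}
$$
Choosing $m\asymp n^{2c_{t-1}/3}$ then gives $c_t=c_{t-1}/(12t)$, which is the claimed exponent.

*Step 1: a Gram matrix controls the gradient.* Let $\chi_\nu$ be the state just before pass $\nu$. Then $\partial_{ja}V_\nu=-\frac i2V_\nu\tau^\nu_{ja}$, where $\tau^\nu_{ja}$ acts on qubit $j$. It equals $v_j^\dagger\tau_av_j$ if $V_\nu=V$, and $-\tau_a$ otherwise. Hence
$$
\partial_{ja}C=\sum_\nu\operatorname{Im}\langle\chi'_\nu|\tau^\nu_{ja}|\chi_\nu\rangle
$$
for vectors $\chi'_\nu$ of norm at most one that do not depend on $j$ or $a$. Cauchy–Schwarz gives, at every $v$,
$$
\nabla C\,\nabla C^T\preceq G,\qquad G_{ja,kb}=t\sum_\nu\operatorname{Re}\langle\chi_\nu|\tau^\nu_{ja}\tau^\nu_{kb}|\chi_\nu\rangle. \tag{7}
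$$
The diagonal $3\times3$ blocks of $G$ are $t^2$ times the identity. For $j\ne k$, each entry of the block $G_{jk}$ is a sum of at most $9t$ costs with fewer than $t$ passes, each multiplied by a bounded function in $\mathcal F_1\otimes\mathcal F_1$ of $(v_j,v_k)$. These entries therefore lie in $\mathcal F_t^{\otimes n}$ and satisfy
$$
\sum_{l\ne j,k}I_l(G_{ja,kb})\lesssim n\,\iota_{t-1}.
$$

*Step 2: restriction to a random block.* Choose a uniformly random set $B$ of $m$ sites. For distinct $j,k\in B$, let $\tilde G_{jk}$ be the average of $G_{jk}$ over the gates in $B\setminus\{j,k\}$. Set $\tilde G_{jj}=t^2d_t\mathbb 1$, and define
$$
\Delta^2=\sum_{j\ne k\in B}\|G_{jk}-\tilde G_{jk}\|_F^2 .
$$
Given $j,k\in B$, any other site belongs to $B$ with probability at most $m/n$. The Efron–Stein inequality therefore gives
$$
\mathbf E\,\Delta^2\lesssim m^3\iota_{t-1}. \tag{8}
$$

Now fix $B$ and the gates outside it. Call the restricted cost $f$, and restrict $G$ to the indices in $B$. Each $\tilde G_{jk}$ depends only on $(v_j,v_k)$.

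The matrix $\tilde G$ is positive semidefinite at every point $u$. To see this, let $\kappa$ be the reproducing kernel of $\mathcal F_t$. It is real and satisfies $\mathbf E_v\kappa(v,u_j)^2=d_t$. For $z\in\mathbb R^{3m}$, put $y_j=\kappa(v_j,u_j)z_j$. Then $z^T\tilde G(u)z=\mathbf E_v[y^TGy]\ge0$.

Also $G\preceq\tilde G+\Delta\mathbb 1$. With Eq. (7), this shows that every complex vector field $e$ satisfies
$$
|\langle e,\nabla f\rangle|\le\langle e,\tilde Ge\rangle^{1/2}+\bar\Delta^{1/2}\|e\|, \tag{9}
$$
where $\bar\Delta$ is the mean of $\Delta$ over the gates in $B$.

*Step 3: approximate logarithmic derivatives.* We may assume $f\ne0$. Apply Lemma 3 to the unit vector $f/\|f\|\in\mathcal F_t^{\otimes m}$. Expand $f=\sum_ob_o(v_S)f_o(v_{B\setminus S})$ in the chosen basis, omitting zero terms. Outcome $o$ has probability $\|f_o\|^2/\|f\|^2$ and conditional state $f_o/\|f_o\|$.

For $j\in B\setminus S$, choose $h^o_{ja}\in\mathcal F_t$ to minimize the norm of the residual
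$$
e^o_{ja}=\big(\partial_{ja}-h^o_{ja}(v_j)\big)f_o .
$$
This is a least-squares problem, so
$$
\langle e^o_{ja},q(v_j)f_o\rangle=0\quad\text{for all }q\in\mathcal F_t, \tag{10}
$$
and $\|h^o_{ja}f_o\|\le\|\partial_{ja}f_o\|\lesssim\|f_o\|$. The first part of Lemma 2, integrated over the other variables, gives $\|h^o_{ja}\|\lesssim1$.

Define $e_{ja}=\sum_ob_oe^o_{ja}$ for $j\notin S$, and $e_{ja}=0$ for $j\in S$. By Eq. (10), $\langle e,\nabla f\rangle=\|e\|^2$.

We next bound $\langle e,\tilde Ge\rangle$. The diagonal blocks contribute $t^2d_t\|e\|^2$. For distinct $j,k\notin S$, the block $\tilde G_{jk}$ does not depend on $v_S$, so different outcomes $o$ do not mix. Expand its entries in products $q(v_j)q'(v_k)$ of real orthonormal basis functions of $\mathcal F_t$. The coefficients are bounded, and each term has the form
$$
\langle e^o_{ja},\,q(v_j)q'(v_k)\,e^o_{kb}\rangle=\|f_o\|^2\operatorname{Tr}\big[\rho^o_{jk}(A\otimes A')\big].
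$$
Here $A$ and $A'$ are the operators on $\mathcal F_t$, of norm $O(1)$, defined by
$$
\langle p,Ap'\rangle=\langle(\partial_a-h^o_{ja})p,\,qp'\rangle,\qquad\langle p,A'p'\rangle=\langle q'p,\,(\partial_b-h^o_{kb})p'\rangle .
$$
Equation (10) says that $\operatorname{Tr}\rho^o_jA=0$. We may therefore replace $\rho^o_{jk}$ by $\rho^o_{jk}-\rho^o_j\otimes\rho^o_k$. This gives $\langle e,\tilde Ge\rangle\lesssim\|e\|^2+\Xi$, where
$$
\Xi=\sum_o\|f_o\|^2\sum_{j\ne k;\ j,k\notin S}\|\rho^o_{jk}-\rho^o_j\otimes\rho^o_k\|_F .
$$

Substituting into Eq. (9) yields $\|e\|^2\lesssim1+\sqrt\Xi+\bar\Delta$. Since $\|f\|\le1$, Lemma 3 gives $\mathbf E\,\Xi\lesssim m^{3/2}$. Averaging over all the random choices and using Eq. (8), we obtain
$$
\mathbf E\|e\|^2/m\lesssim m^{-1/4}+\sqrt{m\,\iota_{t-1}}. \tag{11}
$$

*Step 4: from residuals to influences.* For $j\notin S$ we have $I_j(f)=\sum_oI_j(f_o)$. Apply Lemma 2 to $f_o$ as a function of $v_j$, for each value of the other variables. Hölder's inequality over those variables, $o$ and $j$ gives
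$$
\frac1m\sum_{j\in B\setminus S}I_j(f)\lesssim\|f\|^{2-1/t}\big(\|e\|^2/m\big)^{1/2t}\le\big(\|e\|^2/m\big)^{1/2t}.
$$
Each site of $B$ lies outside $S$ with probability at least $1/2$. The expectation of the left side is therefore at least $\frac1{2n}\sum_jI_j(C)$. Jensen's inequality and Eq. (11) give Eq. (6). ∎
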